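# The Number of Greedy Partitions in 1D Load Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The probe function of chains-on-chains partitioning cuts a chain of $N$ positive weights greedily into parts of weight at most $B$. We ask how many different partitions one chain can yield as $B$ varies. We show that the maximum is $N^2/(\lg N)^{1+o(1)}$, with upper and lower bounds that differ by a factor $O((\lg\lg N)^5)$. The lower bound holds for polynomially bounded integer weights.

As a consequence, we determine the worst-case number of bids accepted by the bidding algorithm of Pınar and Aykanat. For sufficiently large $K\le N/2$, where $K$ is the number of processors, it is $N\min\{K,N/\lg N\}$ up to a factor $O((\lg\lg K)^4)$. It is $\Theta(NK)$ when $N\ge K^2$. In contrast, for independent weights with bounded densities on $[0,1]$, the expected number of accepted bids is $O(K\lg N)$.

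**Key Words:** chains-on-chains partitioning; probe function; Next Fit; bidding algorithm; parametric complexity; probabilistic construction.

## 1 Introduction

In the *chains-on-chains partitioning* (CCP) problem, $N$ weighted tasks are to be cut into $K$ consecutive parts so that the heaviest part is as light as possible. Many exact algorithms for it rest on one greedy step, the *probe*, which fills each part as far as a trial capacity $B$ allows. The same rule is called Next Fit in bin packing, and it is the usual rule for wrapping text into lines.

The *bidding* algorithm of Pınar and Aykanat [12] raises the capacity from one greedy partition to the next until it meets a feasible one. It was the fastest exact method in their sparse-matrix experiments for moderate $K$. This suggests a question: *how many greedy partitions can a chain have?* Equivalently, how many layouts can a paragraph of $N$ words take as its window is widened?

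Let $G(N)$ be the maximum. Equal weights give $N$ partitions, and counting subchains gives $G(N)\le N(N+1)/2$. We prove

$$
\Omega\!\left(\frac{N^2}{\lg N\,(\lg\lg N)^4}\right)\;\le\; G(N)\;\le\; O\!\left(\frac{N^2\lg\lg N}{\lg N}\right).
$$

Both bounds come from counting the capacities at which one fixed task ends an exactly full part. Read backwards from that task, the corresponding partitions can never meet after equally many parts. This forces $\Omega(T\lg T)$ tasks for $T$ comparable capacities. Our main work is a random construction that nearly attains this limit.

Section 2 fixes notation, and Section 3 reviews earlier work. The bounds on $G(N)$ are proved in Section 4. Section 5 applies them to the bidding algorithm and treats random weights.

## 2 Preliminaries

A chain has positive weights $w_1,\dots,w_N$, with prefix sums $x_0=0,x_1,\dots,x_N=W_{tot}$ and largest weight $w_{max}$. For a finite set $X\subset\mathbb R$ and $y\in X$, let

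$$g_B(y)=\max\{p\in X: p\le y+B\}.$$

This value is nondecreasing in $y$ and $B$, and it does not decrease when points are added to $X$. We refer to these facts as *monotonicity*. Iterating $g_B$ gives a *walk*, whose steps are *hops*. The intervals between consecutive points of $X$ are *gaps*.

For $B\ge w_{max}$, the walk from $0$ in $\{x_0,\dots,x_N\}$ defines the *greedy partition* $\Pi(B)$, which uses as many parts as it needs. Any two consecutive parts together weigh more than $B$.

A part is *tight* if its weight equals $B$, and $B$ is *critical* if $\Pi(B)$ has a tight part. Lowering $B$ to the weight of the heaviest part does not change $\Pi(B)$. Hence greedy partitions correspond one-to-one to critical capacities.

We call $B$ *terminal* if the last part of $\Pi(B)$ is tight. If that part is the $k$th, then $B$ is the optimal bottleneck value for $k$ processors. Indeed, at a smaller capacity the $k$th part starts no later and cannot reach the end.

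For $K$ processors, write $B^*=W_{tot}/K$ and $LB=\max\{B^*,w_{max}\}$. The optimal bottleneck value satisfies $LB\le B_{opt}\le B^*+w_{max}$ [12]. We write $\lg$ for the binary logarithm and $\|y\|$ for the distance from $y$ to the nearest integer.

## 3 Previous Work on Greedy Partitions

### 3.1 Parametric Search

Bokhari [2] gave a polynomial algorithm for CCP. Han, Narahari and Choi [6] and Nicol [9] gave faster ones based on probes, and Frederickson [4] reached linear time; see also Frederickson and Zhou [5]. Probing was extended to heterogeneous processors by Pınar, Tabak and Aykanat [11], and to monotone cost functions by Ahrens [1]. These methods locate one critical capacity without visiting the others. The classical analysis of Next Fit [7] concerns the number of parts at a fixed capacity.

### 3.2 Iterative Refinement

Manne and Sørevik [8] improve a partition by monotone separator moves, of which there are $O(K(N-K))$.

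The closest work to ours is the bidding algorithm [12, Section 4.3.2]. It starts from $B=LB$ and maintains the greedy separators $s_1,s_2,\dots$. The *bid* of a processor is its load plus the weight of the next task. A *pass* updates processors from left to right, and it ends at the first $k$ for which $k=K-1$ or

$$rbid=(W_{tot}-x_{s_k})/(K-k)>B.$$

If $B$ is feasible, the algorithm stops. Otherwise it raises $B$ to the smaller of $rbid$ and the least bid of the first $k$ processors. When that bid is at most $rbid$, we say that it is *accepted*, and the next pass starts at the first processor making it. Accepted bids are distinct critical capacities in $(LB,B_{opt}]$.

Under a regularity assumption on the weights, the analysis in [12] bounds the number of separator moves by $O(K^2w_{max}/w_{avg})$, where $w_{avg}$ is the mean weight. For unrestricted weights, the evident bound is $O(NK)$. We know of no earlier superlinear lower bound or subquadratic upper bound on $G(N)$.

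## 4 Bounds on the Number of Greedy Partitions

### 4.1 Restricting the Tight Parts

**LEMMA 1.** *Fix a task $j$ and $\beta\ge w_{max}$. The number of $B\in[\beta,2\beta]$ for which $\Pi(B)$ has a tight part ending at task $j$ is $O(N/\lg N)$.*

PROOF. Let there be $T$ such capacities. For each, let the tight part be the $k(B)$th. For $1\le c\le k(B)$, let $y_B(c)$ be the separator lying $c$ parts before $j$.

If $B<B'$, tightness gives $y_{B'}(1)<y_B(1)$. By monotonicity, $y_{B'}(c+1)\ge y_B(c+1)$ would imply $y_{B'}(c)\ge y_B(c)$. So $y_{B'}(c)<y_B(c)$ whenever both are defined. Since $y_B(k(B))=0$, this forces $k(B')<k(B)$.

Charge $1/c$ to the index $y_B(c)$, for every $B$ and $c$. The numbers $k(B)$ are distinct, so the total charge is at least

$$\sum_{k=1}^T\sum_{c=1}^k \frac1c=\Omega(T\lg T).$$

Now fix an index $p$ that receives a charge, and put $L=x_j-x_p\ge\beta$. Each $c$ charges $p$ at most once. If it does, then $L/(2\beta)\le c\le 2L/\beta+1\le 3L/\beta$. Thus $p$ receives at most $1+\ln6$, and $T\lg T=O(N)$. □

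### 4.2 A Chain with Many Terminal Capacities

We build the chain backwards from its last task, using the following criterion.

**LEMMA 2.** *Let $X$ be finite, with minimum $0$ and all gaps at most $B$. Let $B\in X$, and let $B^-$ be its predecessor in $X$. Suppose that $e\in X$ satisfies*
$$g_B^{k-1}(B^-)<e\le g_B^{k-1}(B).$$
*Form a chain by reading the gaps of $X\cap[0,e]$ from right to left. Then $B$ is terminal for this chain, and $\Pi(B)$ has $k$ parts.*

PROOF. The greedy step on this chain is $f(y)=\min\{p\in X:p\ge y-B\}$. For $y,t\in X$, we have $f(y)\le t$ if and only if $y\le g_B(t)$. Hence $B^-<f^{k-1}(e)\le B$, and the $k$th part is $[0,B]$. □

We therefore need a small set $X$ in which, for many $B$, the walks from $B^-$ and $B$ never merge. The gaps must eventually become large, so that many of these pairs enclose the same point $e$.

The construction proceeds in stages. Within a stage the gaps shrink slowly, which cannot merge two walks, and a few inserted points push each pair apart. The next stage can then safely double the scale of the gaps.

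**Parameters.** Let $M$ be a sufficiently large power of two, and put

$$A=512,\qquad \ell=7\lceil C\lg\lg M\rceil,\qquad \varepsilon=\varepsilon_0/\ell^2 .$$

Here $C$ is a large absolute constant and $\varepsilon_0\le1/8$ is a small one. Up to Corollary 7, the implied constants depend on neither. Let $\mathcal B$ be the set of multiples of $A$ in $[M,(1+\varepsilon)M]$.

**The base set.** We build a set $X_0$ from left to right.

1. It begins with the multiples of $A$ in $[0,2M]$.
2. Then comes one *stage* for each scale $d=A,2A,4A,\dots,d_{max}$, where $d_{max}$ is the largest power of two with $M/d_{max}\ge20\ell$.
3. It ends with a *final stretch* of length $4M$, whose gaps all equal $2d_{max}$.

In the stage of scale $d$, write $n=M/d$. Divide $[d/2,d]$ into $5\ell$ equal intervals, ordered from the top down. The stage consists of $\ell$ *rounds*, and each round uses the next five intervals.

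For $i=1,\dots,4$, a round draws $\delta_i$ uniformly from the multiples of $M^{-2}$ in its $i$th interval. It draws $t_1,t_2,t_3$ uniformly from $\{M+1,\dots,2M\}$. All draws are independent. The round then sets

$$t_4=\Big\lfloor\Big(8Md-\sum_{i=1}^3t_i\delta_i\Big)\Big/\delta_4\Big\rfloor\in[2M,16M]$$

and appends:

- four *stretches*, the $i$th consisting of $t_i$ gaps of length $\delta_i$;
- a *ramp* of $M$ gaps, the $j$th of length $\delta_4-j/(8n^2)$.

The gaps in the ramp decrease by $d/(8n)\le d/(10\ell)$ in total. Hence the gaps of a stage are nonincreasing and lie in $[d/2,d]$. A hop with capacity in $\mathcal B$ inside the stage covers between $n$ and $9n/4$ gaps. A round has $O(M)$ points and length $O(Md)$.

For $B\in\mathcal B$, let $P_B(1),P_B(2),\dots$ be the walk in $X_0$ with $P_B(1)=B-A$.

**Proposed points.** Fix a round and $B\in\mathcal B$. Number the points of $X_0$ consecutively as $z_u$, with $z_0$ at the start of the ramp. Put $b=\lfloor B/\delta_4\rfloor$. Call $B$ *eligible* if the fractional part of $B/\delta_4$ lies in $[15/16,31/32]$.

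For eligible $B$, consider
$$D(u)=z_{u+b+1}-z_u-B,$$
the amount by which a hop from $z_u$ fails to cover $b+1$ gaps. We have $7\le d/64-1\le D(0)\le d/16$. Along the ramp, $D$ decreases by $(b+1)/(8n^2)$ per index. This rate lies between $1/(8n)$ and $5/(16n)$.

It follows that the least $J\ge0$ with $D(J)\le4$ satisfies $1\le J\le M/2$, and that $D$ remains positive below index $J+2b$. So each hop of $P_B$ that starts in the fourth stretch, or in the ramp below that index, covers exactly $b$ gaps.

In particular, $P_B$ visits one point $z_u$ with $J\le u<J+b$, and then visits $z_{u+b}$ and $z_{u+2b}$. We say that $B$ *proposes* the seven points

$$z_j-4,\qquad u+b+2\le j\le u+b+8. \tag{1}$$

A capacity $B'\in\mathcal B$ *blocks* $B$ if $P_{B'}$ visits a point $z_v$ with

$$z_j-4\le z_v+B'<z_j \tag{2}$$

for some $j$ in (1). The next point of $P_{B'}$ is then $z_{j-1}$. Since $b\ge8$, no capacity blocks itself.

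Call $B$ *lucky* in the round if it is eligible and not blocked. Let $X$ consist of $X_0$ and all points proposed by lucky capacities. By (2), the added points change none of the walks $P_{B'}$. Let $Q_B$ be the walk in $X$ with $Q_B(1)=B$.

**LEMMA 3.** *Suppose that $B$ is lucky in at least seven rounds of every stage. Then $P_B(k)<e\le Q_B(k)$ for some $k=O(M)$ and some point $e$ of the final stretch.*

PROOF. Define the *lead* at time $k$ to be the number of points of $X_0$ in $(P_B(k),Q_B(k)]$. Initially it is $1$.

*Nonincreasing gaps preserve the lead.* Suppose that $P_B$ hops from $z_v$ to $z_{v+h}$, and that the gaps are nonincreasing from $z_v$ to $z_{v+h+\lambda}$. Then $z_{v+h+\lambda}-z_{v+\lambda}\le B$. By monotonicity, a lead of at least $\lambda$ remains at least $\lambda$.

*A lucky round increases it.* Suppose that the lead is at least $\lambda\in\{1,\dots,7\}$ when $P_B$ is at $z_u$, and put $j=u+\lambda+b+1$. Since $D(u+\lambda)\le4$, the next point of $Q_B$ is at least $z_j-4$. Eligibility gives $B\ge b\delta_4+4$, so the point after that is at least $z_{j+b}$. At that time $P_B$ is at $z_{u+2b}$, and the lead is at least $\lambda+1$.

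Thus a positive lead at the start of a stage grows to at least $8$.

*A lead of eight survives the change of scale.* Let the stage end at $Y$. Let $k$ be the first time at which the eighth point of $X_0$ after $P_B(k+1)$ lies beyond $Y$. The eighth point $y$ of $X_0$ after $P_B(k)$ satisfies
$$P_B(k)+4d\le y\le Q_B(k).$$

Consider the walk from $y$ in $X_0$. Each of its first two hops has length greater than $B-2d$. After these hops it is therefore at a point of $X_0$ in $(P_B(k+2),Q_B(k+2)]$. Moreover, $Y<P_B(k+2)<Y+3M$. So the next stage, or the final stretch, begins with positive lead.

In the final stretch, take $e$ to be the successor of the current point of $P_B$. The length of $X_0$ is $O(\ell Md_{max})=O(M^2)$, and the hops made so far have length at least $M/2$. Hence there are $O(M)$ of them. □

### 4.3 The Probability of Being Blocked

Fix a round of scale $d$ and a capacity $B$. Condition on all earlier rounds and on a value of $\delta_4$ that makes $B$ eligible. This determines $b$, $J$ and the gap $\gamma=z_J-z_{J-1}$.

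Call $B'$ a *rival* if it blocks $B$ for at least one outcome of the remaining draws of the round. Write

$$b'=\lfloor B'/\delta_4\rfloor,\qquad \sigma=b'-b,\qquad m=\min\{n,d\}.$$

**LEMMA 4.** *Every rival satisfies $|B'-B-\sigma\gamma|\le12$ and $1\le|\sigma|\le4\varepsilon n$. Distinct rivals have distinct values of $\sigma$. When $B'$ blocks $B$, every hop of $P_{B'}$ from its first point in the fourth stretch up to $z_{j-1}$ covers exactly $b'$ gaps.*

PROOF. By (2), $z_j-z_v\in(B',B'+4]$, so $j-v\le5n/2$. The gaps between these two points lie in $[\delta_4-d/(8n),\delta_4]$. Hence
$$B'<(j-v)\delta_4\le B'+4+5d/16<B'+\delta_4,$$
and $j-v=b'+1$. The hop from $z_v$ thus covers $b'$ gaps. The earlier hops in question cover at least $b'$ gaps, and they cover no more because the gaps are nonincreasing.

The $b'+1$ gaps between $z_v$ and $z_j$ lie within $5n$ indices of $J$. Each therefore differs from $\gamma$ by at most $5/(8n)$, which gives $|B'-(b'+1)\gamma|\le6$. In the same way, $|B-(b+1)\gamma|\le6$.

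The remaining claims follow because $\gamma\ge d/2$ and distinct members of $\mathcal B$ differ by at least $A$ and at most $\varepsilon M$. □

**LEMMA 5.** *There are $O(\varepsilon\ell m)$ rivals.*

PROOF. If $n\le d$, this follows from Lemma 4. Assume $d<n$, so that $d^2<M$.

In an outcome in which $B'$ blocks $B$, define $k,k'$ by $P_B(k)=z_{u+b}$ and $P_{B'}(k')=z_{j-1}$. These points are at most seven gaps apart, and they are at distance $O(\ell Md)$ from $0$. So $k=O(\ell d)$ and $k'=\Theta(k)$.

*Only $O(1)$ values of $k$ occur over all outcomes.* Let the round start at $Y$. The first time $k_0$ with $P_B(k_0)>Y-B$, and the point $P_B(k_0)$, are fixed by the conditioning. The following $k-k_0=O(d)$ hops each have length $B-O(d)$. Thus
$$P_B(k)=P_B(k_0)+(k-k_0)B+O(M).$$
The choice of $t_4$ gives $z_0=Y+8Md+O(d)$, and $u+b=J+O(n)$. So $P_B(k)$ is fixed to within $O(M)$, which proves the claim.

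*We have $k'\ne k$.* Suppose otherwise. By monotonicity, the walk with the larger capacity is never behind the other at equal times. By Lemma 4, it gains at least one gap per hop from the time the other enters the fourth stretch until time $k$. There are at least $2M/(9n/4)-1\ge8$ such hops. This contradicts a distance of at most seven gaps.

*Counting the rivals.* All gaps so far are at most $d$. Hence $P_B(k)=kB+O(kd)$, and likewise for $B'$. It follows that $|k'B'-kB|=O(kd)$. Since $d/M<M^{-1/2}\le\varepsilon$,
$$1\le|k'-k|=O(\varepsilon k+kd/M)=O(\varepsilon\ell d).$$
So there are $O(\varepsilon\ell d)$ possible pairs $(k,k')$. Each confines $B'$ to an interval of length $O(d)$, and such an interval contains $O(1)$ rivals by Lemma 4. □

The next lemma explains the three random stretches. Each shifts one walk relative to another at a random rate. With a single rate, averaging its reciprocal would cost a logarithm, much as in Córdoba's estimate for overlapping rectangles [3]. Using the largest of three rates avoids this loss.

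**LEMMA 6.** *Let $B'$ be a rival, and let $q$ be the denominator of $\sigma/b$ in lowest terms. Then $B'$ blocks $B$ with probability $O(\ell/m+\ell^3/q^3)$.*

PROOF. First fix $\delta_1,\delta_2,\delta_3$. Put $b_i=\lfloor B/\delta_i\rfloor$ and $b_i'=\lfloor B'/\delta_i\rfloor$, so that $b_4=b$ and $b_4'=b'$.

*Positions in the ramp.* Let $a_i$ be the number of gaps from the start of stretch $i$ to the first point of $P_B$ in it. Let $h_i$ be the number of hops from that point to the first point of $P_B$ in stretch $i+1$. All but the last of these hops cover $b_i$ gaps, and the last has length $b_i\delta_i+O(d)$. Hence
$$a_{i+1}\delta_{i+1}=(a_i+h_ib_i-t_i)\delta_i+O(d).$$
Both sides are $O(M)$, and $b_i\delta_i=B(1+O(1/n))$. Division by $B$ gives
$$\frac{a_{i+1}}{b_{i+1}}=\frac{a_i}{b_i}+h_i-\frac{t_i}{b_i}+O(1/n).$$

The index $u+b$ is congruent to $a_4-t_4$ modulo $b$. Summing the last equation over $i=1,2,3$ and substituting the definition of $t_4$, we obtain

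$$u+b=\xi-\sum_{i=1}^3t_i\mu_i+\kappa b+O(1),\qquad \mu_i=\frac b{b_i}-\frac{\delta_i}{\delta_4}=O(1/n). \tag{3}$$

Here $\kappa$ is an integer, and $\xi=ba_1/b_1-8Md/\delta_4$ does not depend on $t_1,t_2,t_3$.

If $B'$ blocks $B$, Lemma 4 gives the same formula for $j-1$, with $\xi',\mu_i',\kappa',b'$ in place of $\xi,\mu_i,\kappa,b$. Both indices are then $J+O(n)$, and they differ by $O(1)$. The difference of the rates satisfies

$$|\mu_i-\mu_i'|=\frac{b}{b_ib_i'}\left|b_i'-\frac{b'b_i}{b}\right|=\Omega(Z_i/n),\qquad\text{where } Z_i=\left\|\frac{\sigma b_i}{b}\right\|. \tag{4}$$

*Averaging over the lengths.* Choose $i$ with $Z_i=Z:=\max\{Z_1,Z_2,Z_3\}$, and suppose $Z>0$. Fix the other two lengths. Divide the $M$ values of $t_i$ into $O(1+d/n)$ intervals of at most $n^2$ values each.

On one such interval, $t_i\mu_i$ and $t_i\mu_i'$ vary by $O(n)$. So only $O(1)$ pairs $(\kappa,\kappa')$ can place both indices at $J+O(n)$. For each pair, (3) and (4) leave $O(n/Z)$ values of $t_i$ for which the indices differ by $O(1)$. The blocking probability is therefore at most

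$$\min\left\{1,\;O\!\left(\frac{n+d}{MZ}\right)\right\}=\min\left\{1,\;O\!\left(\frac1{mZ}\right)\right\}. \tag{5}$$

When $Z=0$, we read this bound as $1$.

*Averaging over the gaps.* Each $b_i$ lies in $[n,9n/4]$ and takes any given value with probability $O(\ell/n)$. Since $q\le b=O(n)$, each residue modulo $q$ has probability $O(\ell/q)$. At most $2xq+1$ residues give $Z_i\le x$. By independence,
$$\Pr[Z\le x]=O(\ell^3x^3+\ell^3/q^3).$$
The expectation of (5) is thus at most a constant times
$$\frac{\ell^3}{q^3}+\int_0^1\min\left\{1,\frac{\ell^3}{m^3y^3}\right\}dy=O\!\left(\frac{\ell^3}{q^3}+\frac{\ell}{m}\right).$$
□

**COROLLARY 7.** *If $\varepsilon_0$ is small enough, there is an absolute constant $p>0$ with the following property. In each round, each $B\in\mathcal B$ is lucky with probability at least $p$, conditionally on all earlier rounds.*

PROOF. As $\delta_4$ runs through its interval, $B/\delta_4$ runs through an interval of length at least $n/(10\ell)\ge2$. Its derivative varies by a factor of at most $4$, and one step of size $M^{-2}$ changes it by $o(1)$. So $B$ is eligible with probability bounded below by an absolute constant.

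Condition on eligibility. By Lemma 4, a rival has $0<|\sigma|/b\le4\varepsilon$. Hence $q\ge1/(4\varepsilon)$, and at most $8\varepsilon q$ rivals share a given $q$. By Lemmas 5 and 6, $B$ is blocked with probability

$$O\Big(\varepsilon\ell m\cdot\frac\ell m+\varepsilon\ell^3\sum_{q\ge1/(4\varepsilon)}q^{-2}\Big)=O(\varepsilon\ell^2+\varepsilon^2\ell^3)=O(\varepsilon_0).$$

This is at most $1/2$ for small $\varepsilon_0$. □

**THEOREM 8.** *For every sufficiently large power of two $M$, there is a chain of $O(M\lg M\lg\lg M)$ tasks with $\Omega(M/(\lg\lg M)^3)$ terminal capacities in $[M,9M/8]$, each giving $O(M)$ parts. Its weights are multiples of $M^{-2}$ and are at most $M$.*

PROOF. Divide the rounds of each stage into seven equal groups. There are at most $\lg M$ stages. By Corollary 7, the probability that some group contains no lucky round for a given $B$ is at most
$$7\lg M\,(1-p)^{\ell/7},$$
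which is at most $1/2$ when $C$ is large. Hence, for some outcome, at least half of $\mathcal B$ satisfies the hypothesis of Lemma 3.

The final stretch has $O(\ell)$ points. So one point $e$ serves $\Omega(|\mathcal B|/\ell)=\Omega(M/\ell^3)$ of these capacities. The predecessor of each $B$ in $X$ is $B-A$, and Lemma 2 applies.

Each round contributes $O(M)$ points to $X_0$ and at most $7|\mathcal B|$ further points to $X$. Thus $|X|=O(M\ell\lg M)$. All points are multiples of $M^{-2}$, and all gaps are at most $2d_{max}\le M$. □

### 4.4 Counting the Partitions

**LEMMA 9.** *Let a chain $\mathcal H$ have $T$ terminal capacities. Append $R$ tasks of weight $\eta$, where $R\eta$ is smaller than every positive difference of two subchain weights of $\mathcal H$. Then the $TR$ numbers $B+i\eta$, with $B$ terminal for $\mathcal H$ and $1\le i\le R$, are distinct critical capacities.*

PROOF. No subchain weight of $\mathcal H$ lies in $(B,B+i\eta]$. So these numbers are distinct, and raising the capacity from $B$ to $B+i\eta$ does not change the cuts inside $\mathcal H$. The last part of $\mathcal H$ takes exactly $i$ new tasks and is tight. □

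**THEOREM 10.** *We have*
$$G(N)=O\!\left(\frac{N^2\lg\lg N}{\lg N}\right)\qquad\text{and}\qquad G(N)=\Omega\!\left(\frac{N^2}{\lg N\,(\lg\lg N)^4}\right).$$
*The lower bound holds for integer weights at most $N^4$.*

PROOF. Fix a task $j$. Let $T_i$ count the capacities in $[2^iw_{max},2^{i+1}w_{max})$ with a tight part ending at $j$. Lemma 1 gives $T_i=O(N/\lg N)$.

The proof of that lemma also shows that these capacities have distinct values of $k(B)$. Since $k(B)\le2x_j/B+1\le3N/2^i$, we have $T_i\le3N/2^i$ as well. Use the first bound for $i\le\lg\lg N$ and the second for larger $i$. Summing over $i$ and $j$ gives the upper bound.

For the lower bound, apply Theorem 8 with $M=\Theta(N/(\lg N\lg\lg N))$, chosen so that the chain has at most $N/2$ tasks. Complete it to $N$ tasks by Lemma 9, with $\eta=1/(NM^2)$. Multiplying all weights by $NM^2$ makes them integers at most $N^4$. □

## 5 Load Balancing Applications

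### 5.1 The Worst Case of the Bidding Algorithm

The bidding algorithm visits only the range $[LB,B_{opt}]$, and its $rbid$ rule can skip critical capacities. A suitable tail of tasks removes both savings.

**LEMMA 11.** *Let $K\ge20$ and $M>0$. Let $\mathcal H$ have weights at most $M$ and $T$ terminal capacities in $[M,9M/8]$, each giving at most $K/10$ parts. Append $R$ tasks as in Lemma 9, with $R\eta<M/8$, and then $K+1$ tasks of weight $5M/8$. On this chain the bidding algorithm accepts at least $TR$ bids, each followed by a pass over $\Omega(K)$ processors.*

PROOF. The total weight satisfies
$$W_{tot}\le\frac{9M}{8}\cdot\frac K{10}+\frac M8+\frac{5M}8(K+1)\le\frac45KM.$$
Thus $LB\le M$, and $rbid\le M$ at every processor $k\le K/5$. Two of the last $K+1$ tasks must share a processor, so $B_{opt}\ge5M/4$.

Let $\beta$ be one of the $TR$ capacities from Lemma 9. Then $M<\beta<B_{opt}$, and $\Pi(\beta)$ has a tight part with index $k_0\le K/10$. Consider the pass that raises the capacity from some $B<\beta$ to a value at least $\beta$. It ends with $rbid\ge\beta$, so it ends beyond processor $K/5$.

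The partitions $\Pi(B)$ and $\Pi(\beta)$ differ within their first $k_0$ parts. The first processor at which they differ bids at most $\beta$. Hence the least bid equals $\beta$, and it is accepted. The next pass starts no later than processor $k_0$ and continues beyond processor $K/5$. □

**THEOREM 12.** *Let $K$ be sufficiently large, let $K\le N/2$, and put $U=N\min\{K,N/\lg N\}$.*

1. *The worst-case number of accepted bids is $O(U)$ and $\Omega(U/(\lg\lg K)^4)$.*
2. *If $N\ge K^2$, this number is $\Theta(NK)$, and the algorithm as described in Section 3.2 takes $\Omega(NK^2)$ time in the worst case.*

PROOF. Every accepted bid advances a separator, which gives the bound $NK$. All accepted bids are critical capacities in $[LB,2LB]$. Summing Lemma 1 over the tasks gives the bound $O(N^2/\lg N)$.

For the lower bound in (1), take $\mathcal H$ from Theorem 8 with
$$M=\Theta\big(\min\{K,\;N/(\lg N\lg\lg N)\}\big).$$
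Choose the constant so that $\mathcal H$ has at most $N/4$ tasks and its chosen capacities give at most $K/10$ parts. Lemma 11, with $R\ge N/4-1$, yields $\Omega(NM/(\lg\lg M)^3)$ accepted bids. If the second term of the minimum is the smaller, then $\lg\lg N=\Theta(\lg\lg K)$. The claimed bound follows in either case.

For (2), let $h=\lfloor K/10\rfloor$ and $M=1/h$. Let the prefix sums of $\mathcal H$ be the fractions $i/k$ with $8h/9\le k\le h$ and $0\le i\le k$. This chain has at most $h^2$ tasks, each of weight at most $M$. Each capacity $1/k$ is terminal and gives $k$ parts. Lemma 11 applies with $T=\Omega(K)$ and $R=\Omega(N)$. □

For $N\ge K^2$, the bidding algorithm can thus take a factor $\Omega(K)$ longer than the $O(NK)$ dynamic program of Olstad and Manne [10]. This is consistent with the analysis in [12], which assumes regular weights and depends on $w_{max}/w_{avg}$.

### 5.2 Random Weights

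The chains above depend on finely tuned weights. We now bound both counts for random weights, in the spirit of smoothed analysis [13].

**THEOREM 13.** *Let the weights be independent, each with a density on $[0,1]$ bounded by $\phi$. The expected number of greedy partitions is $O(\phi(\phi+\lg N)N\lg N)$. The expected number of accepted bids is $O(\phi(\phi+\lg N)K)$.*

PROOF. Let $\nu$ be the largest number of prefix sums in a closed interval of length $1$. Any $h$ given weights sum to at most $1$ with probability at most $\phi^h/h!$. Hence $\Pr[\nu>h]\le N\phi^h/h!$, and $\mathbb E\nu=O(\phi+\lg N)$.

For $j\ge2$ and $B\ge\max_{i<j}w_i$, let $r_j(B)$ be the unused capacity of the current part just after task $j-1$ is placed. This function does not depend on $w_j$, and it consists of finitely many linear pieces of slope $1$. A part with at least two tasks is tight and ends at $j$ exactly when $r_j(B)=w_j$.

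Let $I_j$ be a measurable set of capacities determined by the weights other than $w_j$. Integrating over $w_j$ on each linear piece gives

$$\mathbb E\,\#\{B\in I_j:r_j(B)=w_j\}\le\phi\;\mathbb E\int_{I_j}\mathbf 1[r_j(B)\le1]\,dB. \tag{6}$$

For fixed $B$, each part contains at most $\nu$ tasks $j-1$ with $r_j(B)\le1$.

To count partitions, note first that at most $N\nu$ critical capacities are at most $1$. For the others, take $I_j=[1,N]$. There are at most $3N/B$ parts at capacity $B$. So the sum of (6) over $j$ is at most $3\phi N\ln N\cdot\mathbb E\nu$.

To count bids, put $c_j=(W_{tot}-w_j)/K$. Let $I_j$ consist of those $B\in[c_j,c_j+2]$ for which $r_j(B)$ is defined and task $j-1$ lies in one of the first $K$ parts. An accepted bid exceeds $w_{max}$ and lies in $[B^*,B^*+1]$, so it is counted on the left of (6) for some $j$. All the sets $I_j$ lie in $[B^*-1,B^*+2]$. The sum of (6) is therefore at most $3\phi K\,\mathbb E\nu$. □

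## 6 Conclusion

A chain of $N$ tasks can have $N^2/(\lg N)^{1+o(1)}$ greedy partitions, and no more. The logarithm arises because $T$ comparable capacities can be tight at one task only if $\Omega(T\lg T)$ tasks precede it. The same argument and construction determine the worst-case number of accepted bids up to iterated logarithms. For independent weights with bounded densities on $[0,1]$, the expected number of accepted bids is only $O(K\lg N)$.

We have not determined the power of $\lg\lg N$ in $G(N)$. The lower bound loses it mainly through the $\Theta(\lg\lg M)$ rounds that each stage needs to protect most capacities. The upper bound loses it by treating the dyadic ranges of capacities separately.
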